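\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\sS}{\mathsf s}
\newcommand{\Sine}{\mathrm{Sine}_1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Disco spacings and independence of local spectra]{Eigenvalue Spacings of Disco Matrices and a Sharp Criterion for the Independence of Local Bulk Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
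The disco matrix, with block rows $(A,B)$ and $(B,A)$, splits into two symmetry sectors $A+B$ and $A-B$ that are built from the same random entries. Its eigenvalue spacings depend on whether the two sectors are independent on the microscopic scale. We give a necessary and sufficient condition for such independence.

Let $H_r=A_r+W_r$, $r=1,2$, be $N\times N$ real symmetric matrices. The $A_r$ are deterministic, of any norm, and the $W_r$ are jointly Wigner, with bounded moments of all orders and entrywise correlation $\varrho\in[0,1]$. Suppose that zero lies in the bulk of both spectra, and let $M_r$ be the deterministic approximation to the resolvent there. We prove that the local spectra converge to independent $\Sine$ processes if and only if the corresponding eigenvectors become orthogonal, and that this happens if and only if $|N-\varrho\Tr M_1M_2^*|\to\infty$, however slowly.

We deduce the limiting gap distribution of the disco ensembles of Blackwell et al. If $B$ is a Wigner matrix and $A$ is any independent real symmetric matrix with a deterministic limiting spectral law, the unfolded gaps follow the law of two superposed independent GOE spectra. The same law holds for every fixed number of iterations of the construction, and it lies between the GOE and Poisson laws in convex order.
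\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

A Hamiltonian with a discrete symmetry decomposes into sectors, and its spectrum is the union of theirs. Since the work of Rosenzweig and Porter \cite{RP}, the spacings of such a union have been computed on the hypothesis that different sectors are statistically independent. The resulting formulas are now used to detect symmetries from spectral data \cite{GMVA}. The hypothesis is not obvious, because the sectors usually share all of their randomness.

The simplest test case is the disco ensemble of Blackwell et al.\ \cite{B+}. For real symmetric matrices $A,B_1,B_2,\dots$ of orders $N,N,2N,\dots$, it is defined by
\begin{equation}\label{eq:disco}
\D_1(A,B)=\begin{bmatrix}A&B\\B&A\end{bmatrix},\qquad \D_0=A,\qquad \D_d=\D_1(\D_{d-1},B_d).
\end{equation}
They take $A$ to be a palindromic symmetric Toeplitz (PST) matrix and the $B_k$ to be independent Wigner matrices, and identify the limiting spectral law as a free convolution of a Gaussian and a semi-circle. In \cite[\S4]{B+} they ask for the distribution of the gaps. They conjecture that it lies between the gap laws of the two blocks, namely the GOE law and the Poisson law proposed for PST matrices in \cite{MMS}. Now $\D_1(A,B)$ is orthogonally equivalent to $(A+B)\oplus(A-B)$, and once $A$ is given, each sector determines the other. Universality for a single deformed Wigner matrix \cite{LSSY,LSY} therefore does not answer the question. One needs the joint law of two local spectra.

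The closest results are the following.
\begin{itemize}
\item Cipolloni, Erd\H os and Schr\"oder \cite[Proposition 3.1]{CES} proved asymptotic independence of gaps of $H+x_1A$ and $H+x_2A$. There $H$ is a deformed Wigner matrix, the deformations are bounded, and $N^{-\zeta}\le|x_1-x_2|\le c$ for small $\zeta$ and $c$. The difference $D$ of the two matrices is thus small in norm, while $\Tr D^2$ is almost of order $N$.
\item Cipolloni, Erd\H os, Henheik and Kolupaiev \cite[Theorem 2.6]{CEHK} bounded the eigenvector overlaps of two bounded deformations of one Wigner matrix, optimally up to a factor $N^\eps$. This gives orthogonality once $\Tr D^2\ge N^\eps$.
\item Kolupaiev \cite{K} proved independence of local statistics when the entrywise correlation $\varrho$ of the two matrices satisfies $1-|\varrho|\gg1/N$, and showed that this scale is optimal. His noise is more general than ours and he obtains a rate, but the condition excludes the disco, where $\varrho=-1$.
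\end{itemize}
The related question of the sensitivity of eigenvectors to resampling is studied in \cite{BLZ,ZK}.

We show that one number decides independence in the bulk, whether the two matrices differ in their means, their noise, or the energy at which they are observed. The criterion is necessary and sufficient, loses no power of $N$ or logarithm, and needs no bound on the norms of the means. The last point matters for the disco, since normalized PST matrices are unbounded.

\subsection{New Results}

All matrices may depend on $N$, and $\av X=N^{-1}\Tr X$.

\vskip5pt
\noindent\textbf{Assumption 1.} The matrices $W_1,\dots,W_k$ are real symmetric of order $N$, with $k$ fixed. The vectors $((W_1)_{ab},\dots,(W_k)_{ab})$, $a\le b$, are independent and centered, and $\E|\sqrt N(W_r)_{ab}|^q\le C_q$ for every $q$. There are numbers $\varrho_{rs}$, with $\varrho_{rr}=1$, and $v_a$ such that
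\[
N\,\E (W_r)_{ab}(W_s)_{ab}=\varrho_{rs}\quad(a<b),\qquad N\,\E (W_r)_{aa}(W_s)_{aa}=v_a\varrho_{rs}.
\]
\vskip3pt
\noindent When $k=1$ we speak of a \emph{Wigner matrix}. The cases $W_2=\pm W_1$ are allowed.

\begin{defi}
Fix $\kappa>0$. A deterministic real symmetric matrix $A$ is \emph{$\kappa$-regular} if there is a complex number $m$ with
\[
m=\av M,\qquad M=(A-m)^{-1},\qquad \Im m\ge\kappa .
\]
\end{defi}

Such an $m$ is unique, and $\Im m/\pi$ is the density at zero of the free convolution of the spectral measure of $A$ with the semi-circular law \cite{Bi}. Regularity thus says that zero is in the bulk of $A+W$. To study another energy $E$, replace $A$ by $A-E$.

Let $H_r=A_r+W_r$, where $A_r$ is $\kappa$-regular with associated $m_r$ and $M_r$. Let $x_{r,i}$ be the eigenvalues of $NH_r$, and let $\Pi_r(t)$ be the spectral projection of $NH_r$ onto $[-t,t]$. The \emph{local spectrum} of $H_r$ is
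\[
\xi_r=\sum_i\delta_{x_{r,i}\Im m_r/\pi}.
\]
Point processes carry the vague topology, and $\Sine$ is the bulk limit of the GOE, normalized to have intensity one.

\begin{defi}
With $\varrho=\varrho_{12}$, the \emph{separation} of $H_1$ and $H_2$ is
\[
g=\begin{cases}N\,|1-\varrho\av{M_1M_2^*}|&\text{if }\varrho\ge0,\\ N\,|1-\varrho\av{M_1M_2}|&\text{if }\varrho<0.\end{cases}
\]
\end{defi}

Replacing $H_2$ by $-H_2$ changes $(\varrho,M_2)$ into $(-\varrho,-M_2^*)$ and leaves $g$ unchanged. For $\varrho=1$, the ratio $g/N$ is the stability factor in the two-resolvent local laws of \cite{CES,CEHK}. Our main result is the following.

\begin{thm}\label{thm:main}
Suppose that Assumption 1 holds and that $A_1,\dots,A_k$ are $\kappa$-regular. As $N\to\infty$, the following are equivalent.
\begin{itemize}
\item[(a)] The separation $g$ of $H_1$ and $H_2$ tends to infinity.
\item[(b)] $\E\Tr\Pi_1(t)\Pi_2(t)\to0$ for every $t>0$.
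\item[(c)] $(\xi_1,\xi_2)$ converges in law to a pair of independent $\Sine$ processes.
\end{itemize}
If these conditions hold for every pair among $H_1,\dots,H_k$, then $(\xi_1,\dots,\xi_k)$ converges in law to $k$ mutually independent $\Sine$ processes.
\end{thm}

\begin{cor}\label{cor:bdd}
In the setting of Theorem \ref{thm:main}, suppose that $\varrho\ge0$ and that $\|A_1\|$ and $\|A_2\|$ are bounded. Put $D=A_2-A_1$. Then (a), (b) and (c) are equivalent to
\[
N(1-\varrho)+\Tr D^2+|\Tr DM_1M_1^*|\ \longrightarrow\ \infty .
\]
\end{cor}

\begin{exa}
Observe a Wigner matrix at a fixed energy $E\in(-2,2)$, so that $M_1M_1^*=1$. If each entry is resampled independently with probability $\epsilon_N$, the new local spectrum is asymptotically independent of the old one exactly when $N\epsilon_N\to\infty$. If instead we add a deterministic orthogonal projection of rank $o(N)$, independence holds exactly when the rank tends to infinity.
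\end{exa}

We return to the disco. Let $E_1(t)$ be the probability that $\Sine$ has no point in $[0,t]$. This function is smooth, with $E_1(0)=1$, $E_1'(0)=-1$ and $E_1''(0)=0$, and $E_1''$ is the GOE gap density \cite{Me}.

\begin{thm}\label{thm:disco}
Let $B/\sqrt N$ be a Wigner matrix. Let $A$ be an independent real symmetric random matrix such that the empirical spectral measure of $A/\sqrt N$ converges weakly in probability to a deterministic probability law $\nu$. Let $\rho$ and $\mathcal F$ be the density and distribution function of the free convolution of $\nu$ with the standard semi-circular law. Let $\lambda_1\le\dots\le\lambda_{2N}$ be the eigenvalues of $\D_1(A,B)/\sqrt N$.
\begin{itemize}
\item[(i)] If $\rho(E)>0$ and $\nu\ne\delta_E$, then $\sum_i\delta_{N\rho(E)(\lambda_i-E)}$ converges in law to the superposition of two independent $\Sine$ processes.
\item[(ii)] The empirical distribution of the unfolded gaps $2N(\mathcal F(\lambda_{i+1})-\mathcal F(\lambda_i))$ converges weakly in probability to the law with density
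\begin{equation}\label{eq:gaplaw}
p_{\D}(t)=\frac{d^2}{dt^2}\,E_1(t/2)^2 .
\end{equation}
\end{itemize}
In particular, for every fixed $d\ge1$ both conclusions apply to the ensemble $\D_d$ of \cite{B+}, in which the free entries are independent with mean zero, variance one and uniformly bounded moments of each order.
\end{thm}

The gap law does not depend on $A$, on the entry distributions, or on $d$. After $d$ iterations one sees two GOE spectra, not $2^d$. Since $p_\D(0)=1/2$, the law is neither GOE nor Poisson. In Appendix \ref{app:order} we show that it lies between these two in convex order, which is a precise form of the comparison conjectured in \cite{B+}. We make no claim about the gaps of PST matrices themselves.

The main difficulty in Theorem \ref{thm:main} is that $g$ may diverge arbitrarily slowly, whereas local laws lose a factor $N^\eps$. We turn on the noise gradually and follow a ratio of resolvent traces which starts at $\av{M_1M_2^*}$. Its fluctuations are controlled by the distance between the two resolvents, and that distance is in turn controlled by the ratio itself. The estimate therefore closes with no loss in $N$ (Proposition \ref{prop:cons}). This one proposition gives the orthogonality of eigenvectors, the necessity of (a), and the eigenvector estimate needed to derive loop equations. We then show that one sector satisfies the loop equations conditionally on the others, and apply a uniqueness theorem of Bourgade and Huang \cite{BH}.

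Moving the spectral parameter along characteristics is an idea of Pastur \cite{P}, developed for local laws in \cite{SW,CEHK}. The passage from an eigenvector estimate to the loop equations of a single matrix appears in \cite{BH,GHW}.

We collect tools in \S\ref{sec:prelim}, prove Theorem \ref{thm:main} in \S\ref{sec:cons}--\S\ref{sec:main}, and prove Theorem \ref{thm:disco} in \S\ref{sec:disco}.

\section{Preliminaries}\label{sec:prelim}

We write $\|X\|$ for the operator norm and $\|X\|_2=\av{XX^*}^{1/2}$. Implicit constants may depend on $\kappa$ and the $C_q$. The notation $X\prec Y$, or $X=O_\prec(Y)$, means that for all $\eps,C>0$ we have $|X|\le N^\eps Y$ outside an event of probability $O(N^{-C})$. We use the standard bound $\|W_r\|\le3$, which holds outside such an event \cite{EY}, and the Ward identity $GG^*=\Im G/\Im z$ for a resolvent $G$ at $z$.

\subsection{Regular matrices}

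Taking imaginary parts in $m=\av M$ gives $\|M\|_2=1$. Hence $\kappa\le|m|\le1$, and clearly $\|M\|\le1/\kappa$. For two regular matrices and $t\in[0,1]$ it follows that
\begin{align}
\Re(1-t\av{M_1M_2^*})&=1-t+\tfrac t2\|M_1-M_2\|_2^2\ \ge\ \max\{1-t,\ \tfrac14|m_1-m_2|^2\},\label{eq:re1}\\
\Re(1-t\av{M_1M_2})&=1-t+\tfrac t2\|M_1-M_2^*\|_2^2\ \ge\ \kappa^2.\label{eq:re2}
\end{align}
The resolvent identity gives
\begin{align}
(m_1-\bar m_2)(1-\av{M_1M_2^*})&=\av{M_1(A_2-A_1)M_2^*},\label{eq:id1}\\
(m_1-m_2)(1-\av{M_1M_2})&=\av{M_1(A_2-A_1)M_2}.\label{eq:id2}
\end{align}
Taking $A_1=A_2$ in \eqref{eq:id2} and using \eqref{eq:re2} shows that $m$ is unique.

\begin{lem}\label{lem:stab}
Let $A$ be $\kappa$-regular, let $\sigma\in[0,1]$, and let $J$ be a matrix with $\|JM\|$ sufficiently small in terms of $\kappa$. There is a number $\hat m$ such that $\hat M=(A+J-(1-\sigma)m-\sigma\hat m)^{-1}$ satisfies $\av{\hat M}=\hat m$ and $\|\hat M-M\|\lesssim\|JM\|$.
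\end{lem}

\begin{proof}
Put $u=\hat m-m$, so that $\hat M=M(1+JM-\sigma uM)^{-1}$. The equation $\av{\hat M}=\hat m$ reads $(1-\sigma\av{M^2})u=O(\|JM\|+|u|^2)$, with right side analytic in $u$. By \eqref{eq:re2} and Rouch\'e's theorem it has a solution $u=O(\|JM\|)$.
\end{proof}

\begin{lem}[Local law]\label{lem:local}
Let $A$ be $\kappa$-regular, let $W$ be a Wigner matrix, and fix $c>0$. Uniformly for $\sigma\in[0,1]$, $|z-(1-\sigma)m|\le N^{-1/3}$ and $\Im z\ge c/N$, the resolvent $G=(A+\sqrt\sigma W-z)^{-1}$ satisfies
\[
\max_{a,b}|G_{ab}|\prec1,\qquad \av G=m+O(|z-(1-\sigma)m|)+O_\prec\Big(\frac1{N\Im z}\Big).
\]
\end{lem}

Results of this kind are well known; see \cite{LSSY,KY} for bounded $A$ and \cite{CEH} for polynomially bounded $A$ and identically distributed entries. Appendix \ref{app:local} gives a short proof under our hypotheses.

\subsection{Interpolation}

Let $X=(X_1,X_2)$ be a jointly Gaussian pair of GOE matrices, with entry variances $(1+\delta_{ab})/N$ and correlation $\varrho$. For a fixed matrix $Q$,
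\begin{equation}\label{eq:wick}
\E_X X_rQX_s=\varrho_{rs}\big(\av Q+N^{-1}Q^{\top}\big),\qquad \E_X|\av{X_rQ}|^2\le2N^{-2}\|Q\|_2^2 .
\end{equation}
For a function $F(\sigma,H_1,H_2)$, let $\partial_X$ be the derivative in the direction $X$ and set
\[
\cL F=\partial_\sigma F+\tfrac12\E_X\partial_X^2F,\qquad \Gamma(F)=\E_X|\partial_XF|^2 .
\]
Suppose that $F$ is smooth, with each derivative bounded by a power of $N$, and evaluate it at $H_r^\sigma=A_r+\sqrt\sigma W_r$. The cumulant expansion \cite{KKP,HKR}, stopped at a fixed order $l$, gives
\begin{equation}\label{eq:interp}
\frac d{d\sigma}\E F=\E\cL F+\mathcal E .
\end{equation}
Write $\partial_{ab}^j$ for a derivative of order $j$ in the entries at position $(a,b)$. The error $\mathcal E$ consists of:
\begin{itemize}
\item[(E1)] terms $O(N^{-j/2})\,\E\partial_{ab}^jF$, summed over $a\le b$ for $3\le j<l$, and over $a=b$ for $j=2$;
\item[(E2)] a remainder $O(N^{-l/2})\sum_{a\le b}\E\sup|\partial_{ab}^lF|+O(N^{-C})$ for any $C$, where the supremum is over values of the entries $(W_r)_{ab}$ in $[-N^{-2/5},N^{-2/5}]$.
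\end{itemize}
We use $(W_1)_{ab}$ and $(W_2-W_1)_{ab}$ as coordinates. A derivative in the first moves $H_1$ and $H_2$ equally. By Cauchy--Schwarz, a term of (E1) involving a derivative in the second has the smaller coefficient $O(\sqrt{1-\varrho}\,N^{-j/2})$.

\subsection{Loop equations}

A holomorphic function on the upper half-plane with nonnegative imaginary part has the form
\begin{equation}\label{eq:nev}
\sS(w)=c_0+c_1w+\int\Big(\frac1{x-w}-\frac x{1+x^2}\Big)\,d\mathsf n(x).
\end{equation}
We extend it by $\sS(\bar w)=\overline{\sS(w)}$. It is \emph{particle-generated} if $\mathsf n$ is a locally finite sum of unit masses. Locally uniform limits of particle-generated functions are particle-generated, and the measures converge vaguely \cite[Lemma 2.1]{BH}. The following is the case $\beta=1$ of \cite[Theorem 1.5]{BH}.

\begin{thm}[Bourgade--Huang]\label{thm:BH}
Let $\sS$ be a random particle-generated function whose values have finite moments of all orders. Suppose that for all $n\ge0$ and all nonreal $w,w_1,\dots,w_n$,
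\[
\E\Big[\big(\sS(w)^2+1+\sS'(w)\big)\prod_{j}\sS(w_j)\Big]+2\sum_{j}\E\Big[\partial_{w_j}\frac{\sS(w)-\sS(w_j)}{w-w_j}\prod_{i\ne j}\sS(w_i)\Big]=0 .
\]
Then the poles of $\sS$, divided by $\pi$, form a $\Sine$ process.
\end{thm}

\section{Proofs}

\subsection{An almost conserved quantity}\label{sec:cons}

In this subsection $\varrho\ge0$. Fix $\theta\in(0,1]$, and let $h$ and $K$ satisfy
\begin{equation}\label{eq:param}
\begin{gathered}
N^{-1/100}\le h\le2N,\qquad 1\le K\le\sqrt N,\qquad \theta\le K/\sqrt h\le N^{1/4},\\
\text{and either }h=g\text{ or }g\le h\le K .
\end{gathered}
\end{equation}
For $\sigma\in[0,1]$ put
\[
\gamma=h/N,\qquad \eta_*=K/N,\qquad \tau=1-\sigma,\qquad \eta=\tau+\eta_*,\qquad \ell=\gamma+\eta,
\]
\[
z_r=\tau m_r+i\sigma\eta_*,\qquad G_r=(H_r^\sigma-z_r)^{-1},\qquad s_r=\av{G_r}.
\]
Then $\eta_r:=\Im z_r\asymp\eta$. At $\sigma=0$ we have $G_r=M_r$, and at $\sigma=1$ we have $G_r=(H_r-iK/N)^{-1}$. Let $\lambda\ge1$ be any number such that
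\begin{equation}\label{eq:lambda}
\E|s_r-m_r|\le\lambda\big((N\eta)^{-9/10}+\eta_*\big)\qquad(r=1,2,\ \ 0\le\sigma\le1).
\end{equation}
By Lemma \ref{lem:local} we may take $\lambda=N^\eps$. We will see in Lemma \ref{lem:mom} that $\lambda=O(1)$ is also allowed.

\begin{prop}\label{prop:cons}
Assume \eqref{eq:param} and \eqref{eq:lambda}, and set $\vartheta=K^{1/10}(h+K)/\sqrt{hK^3}$. For $N\ge N_0(\theta)$, outside an event of probability $C\lambda(\vartheta+N^{-1/10})$, the resolvents at $\sigma=1$ satisfy
\[
N^{-2}\Tr|G_1-G_2|^2\le\frac{Ch}{K^2},\qquad N^{-2}\Tr(\Im G_1\Im G_2)\le\frac Ch .
\]
The constant $C$ does not depend on $\theta$, $h$ or $K$.
\end{prop}

\begin{proof}
Write $\mu=m_1-\bar m_2$, $\zeta=z_1-\bar z_2$, $Y=\av{G_1G_2^*}$ and $Y'=\av{G_1G_2}$. Note that $|\mu|\asymp1$ and $|\zeta|\lesssim\eta$. Define
\[
S=s_1-\bar s_2+\varrho(\mu-\zeta)Y,\qquad P=\frac{\mu Y}S,\qquad V=\frac{Y'}{1-\varrho\tau Y'} .
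\]
At $\sigma=0$ the last two equal
\[
P_0=\av{M_1M_2^*},\qquad V_0=\frac{\av{M_1M_2}}{1-\varrho\av{M_1M_2}} .
\]
We have $|1-\varrho P_0|\le\gamma$, so \eqref{eq:re1} gives $1-\varrho\le\gamma$ and $|m_1-m_2|\le2\sqrt\gamma$. Also $|V_0|\le\kappa^{-2}$ by \eqref{eq:re2}, and $\Re(\varrho V_0)\ge-1/2$ because $|\varrho\av{M_1M_2}|\le1$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\kappa/8]$ and to $0$ on $[\kappa/4,\infty)$. We apply \eqref{eq:interp}, with $l=5$, to
\[
F=\chi(|s_1-m_1|)\,\chi(|s_2-m_2|)\,\chi(|P-P_0|/\gamma)\,\chi(\ell\,|V-V_0|).
\]
We set $F=0$ where a denominator vanishes. Step 1 shows that both denominators are bounded away from zero where $F\neq0$, so $F$ is smooth with polynomially bounded derivatives. At $\sigma=0$ we have $F=1$. All pointwise estimates below are made on the support of $F$.

\smallskip
\emph{Step 1: a priori bounds.} The Ward identity gives $\|G_r\|_2\lesssim\eta^{-1/2}$, and so $|Y|\lesssim1/\eta$. Also $|P|\le2$ and $|1-\varrho P|\le2\gamma$. Put
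\[
\alpha=\mu(1-\varrho P)+\varrho P\zeta .
\]
The definitions give $\alpha S=\mu(s_1-\bar s_2)$, so $|S|^{-1}\asymp|\alpha|\lesssim\ell$.

Suppose that $\eta\le c\gamma$ with $c$ small. Then $h=g$ by \eqref{eq:param}, so $|1-\varrho P|\ge\gamma/2$. It follows that $|\alpha|\gtrsim\gamma$ and $|Y|=|PS/\mu|\lesssim1/\gamma$. Thus $|Y|\lesssim1/\ell$ in all cases.

Since $\tau\le\ell$, the number $(1-\varrho\tau Y')^{-1}=1+\varrho\tau V$ is bounded and has real part at least $1/4$. Hence $|Y'|\le4|V|\lesssim1/\ell$. Therefore
\begin{equation}\label{eq:two}
\av{\Im G_1\Im G_2}=\tfrac12\Re(Y-Y')\lesssim\frac1\ell,\qquad \|G_1G_2\|_2^2=\frac{\av{\Im G_1\Im G_2}}{\eta_1\eta_2}\lesssim\frac1{\ell\eta^2}.
\end{equation}
The last norm is unchanged if we swap the two factors or replace either by its adjoint.

\smallskip
\emph{Step 2: the ratio $P$ controls the distance between the resolvents.} Put $\Delta=G_1-G_2$ and $D=H_2^\sigma-H_1^\sigma$. As $G_1-G_2^*=G_1(D+\zeta)G_2^*$, we may define
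\begin{equation}\label{eq:R}
R=\alpha G_1G_2^*-P(G_1-G_2^*)=G_1(\beta-PD)G_2^*,
\end{equation}
where $\beta=\mu(1-\varrho P)-(1-\varrho)P\zeta=O(\gamma)$. The identity $\alpha S=\mu(s_1-\bar s_2)$ gives $\av R=0$. We claim that
\begin{equation}\label{eq:key}
\|\Delta\|_2+\|R\|_2\lesssim\sqrt\gamma/\eta .
\end{equation}
If $\eta\le20\gamma$, this follows from $\|G_r\|_2\lesssim\eta^{-1/2}$, \eqref{eq:two} and the first formula for $R$.

Otherwise $\gamma<1/10$, so $|P|\ge1/2$. Since $\av R=0$,
\[
s_1-\bar s_2-\zeta Y=\av{G_1DG_2^*}=\beta Y/P=O(\gamma/\eta).
\]
Let $\delta=z_1-z_2=\tau(m_1-m_2)=O(\eta\sqrt\gamma)$. By the Ward identity, the imaginary part of the left side is
\[
\frac{\eta_1+\eta_2}2\|\Delta\|_2^2+\frac{\Im\delta}2\big(\|G_1\|_2^2-\|G_2\|_2^2\big)-\Re\delta\,\Im\av{\Delta G_2^*}.
\]
Hence $\eta\|\Delta\|_2^2\lesssim\gamma/\eta+\sqrt{\gamma\eta}\,\|\Delta\|_2$, which proves \eqref{eq:key} for $\Delta$. The bound for $R$ now follows from the second formula in \eqref{eq:R}, the estimate $\|G_1G_2^*\|_2\lesssim\eta^{-3/2}$, and the identity
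\[
G_1DG_2^*=\Delta(1-2i\eta_2G_2^*)-\delta G_1G_2^* .
\]

\smallskip
\emph{Step 3: the generator.} Put
\[
e_r=s_r+\partial_\sigma z_r=s_r-m_r+i\eta_*,\qquad \Lambda=|e_1|+|e_2|+\frac1{N\eta},\qquad \phi=\frac{\ell}{\sqrt\gamma\,\eta^{3/2}} .
\]
Note that $\phi\ge\sqrt\ell\,\eta^{-3/2}\ge1/\eta$. We claim that each of $u=s_1$, $s_2$, $P/\gamma$ and $\ell V$, with the factor $\ell$ held fixed under differentiation, satisfies
\begin{equation}\label{eq:gen}
|\cL u|+\Gamma(u)\lesssim\phi\Lambda+\frac{\phi^2}{N^2\eta}.
\end{equation}

By \eqref{eq:wick}, $\cL s_r=e_r\av{G_r^2}+N^{-1}\av{G_r^3}=O(\Lambda/\eta)$ and $\Gamma(s_r)\lesssim N^{-2}\eta^{-3}$. This proves \eqref{eq:gen} for $s_r$. Next,
\[
\cL Y'-\varrho Y'^2=e_1\av{G_1^2G_2}+e_2\av{G_1G_2^2}+N^{-1}\av{G_1^3G_2+\varrho(G_1G_2)^2+G_1G_2^3}.
\]
By \eqref{eq:two} this is $O(\Lambda\ell^{-1/2}\eta^{-3/2})$, and
\begin{equation}\label{eq:GamS}
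\Gamma(Y')+\Gamma(Y)+\Gamma(S)\lesssim N^{-2}\ell^{-1}\eta^{-4}.
\end{equation}
The chain rule gives
\[
\cL V=(1+\varrho\tau V)^2(\cL Y'-\varrho Y'^2)+O(\tau\Gamma(Y')),\qquad\Gamma(V)\lesssim\Gamma(Y'),
\]
and \eqref{eq:gen} follows for $\ell V$.

To treat $P$, let $P_\circ$ be its value at the point under consideration, and regard $P_\circ$ as a constant. The function
\begin{equation}\label{eq:U}
U=(P-P_\circ)S=\mu Y-P_\circ S=\av{G_1(\beta_\circ-P_\circ D)G_2^*}
\end{equation}
vanishes at that point. Here $\beta_\circ$ is $\beta$ with $P_\circ$ in place of $P$, so it depends on $\sigma$ only through $\zeta$. Differentiating the last expression and using \eqref{eq:wick}, we find at this point
\begin{align*}
\partial_XU&=-\av{G_1X_1R+RX_2G_2^*}+P\av{G_1(X_1-X_2)G_2^*},\\
\cL U&=\varrho\av RY+e_1\av{G_1R}+\bar e_2\av{RG_2^*}-(1-\varrho)P(e_1-\bar e_2)Y\\
&\quad+N^{-1}\av{G_1^2R+\varrho G_1R^\top G_2^*+RG_2^{*2}-(1-\varrho)PG_1(G_1-G_2^*)G_2^*}.
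\end{align*}
The first term of $\cL U$ is zero. By \eqref{eq:key} and $1-\varrho\le\gamma$,
\[
|\cL U|\lesssim\Lambda\sqrt\gamma\,\eta^{-3/2},\qquad \Gamma(U)\lesssim\gamma N^{-2}\eta^{-4}.
\]
Moreover $S\,\partial_XP=\partial_XU$ and $S\,\cL P=\cL U-\E_X[\partial_XP\,\partial_XS]$. Together with $|S|^{-1}\lesssim\ell$, \eqref{eq:GamS} and $\ell\ge\gamma$, this proves \eqref{eq:gen} for $P/\gamma$.

Since $\ell$ decreases with $\sigma$ and $\chi'\le0$, differentiating the factor $\ell$ in $F$ gives a nonnegative term. Hence
\[
\cL F\ge-C\Big(\phi\Lambda+\frac{\phi^2}{N^2\eta}\Big).
\]
At $\eta=\eta_*$ we have $\phi=N\vartheta K^{-1/10}$, and $\phi\sqrt\eta$ is decreasing in $\eta$. Also $\eta_*\int_0^1\phi\,d\sigma\lesssim\sqrt{\gamma\eta_*}+\eta_*/\sqrt\gamma\lesssim N^{-1/4}$. So \eqref{eq:lambda} yields
\begin{equation}\label{eq:genint}
\int_0^1\E\cL F\,d\sigma\ge-C\lambda(\vartheta+N^{-1/4})-C\vartheta^2 .
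\end{equation}

\smallskip
\emph{Step 4: the higher cumulants.} In this step constants may depend on $\theta$. Call a matrix \emph{ordinary} if it is $\eta^{n-1}$ times a product of $n\le3$ factors from $G_1,G_2,G_1^*,G_2^*$. Call the three matrices
\[
\eta\ell^{-1}R,\qquad\eta^2\ell^{-1}RG_1,\qquad\eta^2\ell^{-1}G_2^*R
\]
\emph{special}. By Lemma \ref{lem:local}, the Ward identity and the first formula in \eqref{eq:R}, all these matrices have entries $O_\prec(1)$. Ordinary matrices have $\|\cdot\|_2\lesssim\eta^{-1/2}$. By \eqref{eq:key}, special ones have $\|\cdot\|_2\lesssim\sqrt\gamma/\ell\le\eta^{-1/2}$.

A \emph{monomial of degree $j$} is a product of $j$ entries of such matrices, or their conjugates, whose $2j$ indices are $j$ copies of $a$ and $j$ copies of $b$. Let $\psi=\min\{1,\sqrt\gamma/\ell\}$. For any matrix $Q$, the mean square of the diagonal entries is at most $\|Q\|_2^2$, and that of the off-diagonal entries is $O(\|Q\|_2^2/N)$. Cauchy--Schwarz now gives the following bounds for the average modulus of a monomial, over $a<b$ or over $a=b$.
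\begin{itemize}
\item The average is $O_\prec(1)$. It is $O_\prec(\psi)$ if some entry is special.
\item For degree $3$ and $a<b$, both bounds improve by a factor $(N\eta)^{-1/2}$.
\end{itemize}
Indeed, in degree $3$ some entry is off-diagonal by parity. If it is the special one, we use $\sqrt\gamma/\ell\lesssim\psi\eta^{-1/2}$.

Put
\[
\omega_0=\frac\ell{N\eta^2}\lesssim1,\qquad \omega=\frac{\ell^2}{\gamma N\eta^2}\lesssim\frac1h+\frac{\eta_*^2}{\eta^2}\lesssim N^{1/100},
\]
where we used \eqref{eq:param}. For $j\ge1$, the resolvent expansion writes $\partial_{ab}^js_r$ as a sum of monomials of degree $j$ with coefficients $O(1/(N\eta))$. The same holds for $Y$ and $Y'$ with coefficients $O(1/(N\eta^2))$. By Step 1, the coefficients for $\ell\,\partial_{ab}^jV$ and $S\,\partial_{ab}^j(1/S)$ are then $O(\omega_0)$.

Now expand $\partial_{ab}^jU$ using \eqref{eq:U}. Terms in which all derivatives fall on the resolvents contain a special entry and have coefficients $O(\omega_0)$. Terms in which a derivative falls on $D$ have coefficients $O(1/(N\eta))$, and they involve the second coordinate.

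Since $P=P_\circ+U/S$, every derivative of the four quantities in \eqref{eq:gen} is a sum of monomials of three types:
\begin{itemize}
\item coefficient $O(\omega_0)$, where $\omega_0=\omega\gamma/\ell\lesssim\omega\psi$;
\item coefficient $O(\omega)$, with a special entry;
\item coefficient $O(\omega\eta/\ell)$, with an extra factor $\sqrt{1-\varrho}\le\sqrt\gamma$ in (E1), where $\sqrt\gamma\,\eta/\ell\lesssim\psi$.
\end{itemize}
A term of $\partial_{ab}^jF$ is a bounded multiple of a product of at most $j$ such expressions, of total degree $j$. We use the gain $\psi$ in one of them, and bound each remaining coefficient by $CN^{1/100}$. The sums in (E1) have total weight $O(N^{1/2})$ for $j=3$ and $a<b$, and $O(1)$ otherwise. So (E1) contributes at most $N^{1/20}\omega\psi\eta^{-1/2}$.

The bound $|(G_r)_{xy}|\prec1$ survives a change of size $O(N^{-2/5})$ in the entries at one position, by the resolvent identity. The other estimates hold at every point of the support of $F$. Thus (E2) is $O(N^{-1/2+5/100+\eps})$. Since $\int_0^1\psi\eta^{-1/2}\,d\sigma\lesssim\gamma^{1/4}$,
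\[
\int_0^1|\mathcal E|\,d\sigma\lesssim N^{1/20}\Big(\frac{\gamma^{1/4}}h+\sqrt{\eta_*}\Big)+N^{-2/5}\lesssim N^{-1/6}.
\]

\smallskip
We may assume $\vartheta\le1$. Combining the last estimate with \eqref{eq:genint} gives $\E F\ge1-C\lambda(\vartheta+N^{-1/10})$ at $\sigma=1$. On the event $F>0$, the two claimed bounds follow from \eqref{eq:key} and \eqref{eq:two} with $\eta=\eta_*$.
\end{proof}

\subsection{Joint loop equations}

We first apply Proposition \ref{prop:cons} to two matrices that are very close together.

\begin{lem}\label{lem:eth}
Let $A$ be $\kappa$-regular, let $W$ be a Wigner matrix, and put $\mathring A=A-2\Re m$. Let $x_i$ and $\mathbf u_i$ be the eigenvalues and orthonormal eigenvectors of $N(A+W)$, and let $d_i=\mathbf u_i^\top\mathring A\mathbf u_i$. With probability at least $1-N^{-1/200}$ for large $N$,
\[
\sum_{|x_i|\le N^{3/100}}d_i^2\lesssim N^{-1/100}.
\]
\end{lem}

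\begin{proof}
Take $h=N^{-1/100}$, $K=N^{3/100}$, $W_1=W_2=W$, $A_1=A$ and $A_2=A+\eta_*\mathring A$. The matrix $\mathring AM=1-\bar mM$ is bounded, so by Lemma \ref{lem:stab}, $A_2$ is $\kappa/2$-regular and $\|M_2-M\|\lesssim\eta_*$. Since $\av{\mathring AMM^*}=\bar m-\bar m=0$, identity \eqref{eq:id1} gives $g\lesssim N\eta_*^2=o(h)$.

Proposition \ref{prop:cons} therefore applies with $\lambda=N^\eps$ and $\vartheta\lesssim N^{-7/1000}$. With the stated probability, $\Tr|G_1-G_2|^2\lesssim h/\eta_*^2$ and $\|W\|\le3$. The second bound gives $\|\eta_*\mathring AG_1\|\lesssim1$, because $\mathring A=H_1-W-2\Re m$. By the resolvent identity,
\[
\eta_*G_1\mathring AG_1=(G_1-G_2)(1+\eta_*\mathring AG_1).
\]
Hence $\eta_*^4\Tr|G_1\mathring AG_1|^2\lesssim h$. The left side is at least $\frac14\sum_{|x_i|\le K}d_i^2$.
\end{proof}

From now on we work on the microscopic scale. For nonreal $w,w'$ put
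\[
\mathsf G_r(w)=(NH_r-w)^{-1},\qquad\sS_r(w)=\Tr\mathsf G_r(w),\qquad \Xi_{rr'}(w,w')=\Tr\mathsf G_r(w)\mathsf G_{r'}(w')^2,
\]
and $Q_r(w)=(\sS_r(w)-m_r)(\sS_r(w)-\bar m_r)$. The spectral theorem gives
\begin{equation}\label{eq:Xi}
\Xi_{rr}(w,w')=\partial_{w'}\frac{\sS_r(w)-\sS_r(w')}{w-w'},\quad
|\sS_r'(w)|\le\frac{|\sS_r(w)|}{|\Im w|},\quad
|\Xi_{rr'}(w,w')|\le\frac{|\sS_{r'}(w')|}{|\Im w\,\Im w'|}.
\end{equation}
Let $L=N^{1/500}$. For a fixed $c>0$, let $\mathbb D=\{w:|w|\le L,\ |\Im w|\ge c\}$.

\begin{lem}\label{lem:loop}
Let $\Phi$ be a fixed smooth function on $\mathbb C^n$ which, with each of its derivatives, has polynomial growth. Put $F=\Phi(\sS_{r_1}(w_1),\dots,\sS_{r_n}(w_n))$. Uniformly for $w,w_j\in\mathbb D$,
\[
\E\big[(Q_r(w)+\sS_r'(w))F\big]+\E\,\mathcal C(w)=O(N^{-1/600}),
\]
where, in terms of Wirtinger derivatives,
\[
\mathcal C(w)=2\sum_j\varrho_{rr_j}\big(\partial_j\Phi\cdot\Xi_{rr_j}(w,w_j)+\bar\partial_j\Phi\cdot\Xi_{rr_j}(w,\bar w_j)\big).
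\]
\end{lem}

\begin{proof}
Drop the index $r$ and let $G=(H-w/N)^{-1}$. By Lemma \ref{lem:local} and the Ward identity, the entries of $G$, the variable $F$, and their derivatives $\partial_{ab}^j$ are all $O_\prec(1)$. The cumulant expansion of $\E[\av{WG}F]$, together with \eqref{eq:wick}, gives
\begin{equation}\label{eq:ibp}
\E\big[(\av{WG}+\sS(w)^2+\sS'(w))F\big]+\E\,\mathcal C(w)=O(N^{-1/2+\eps}).
\end{equation}
Since $(A+W-w/N)G=1$,
\[
\av{WG}+\sS(w)^2=Q(w)+1-|m|^2-f(w)+\frac{w\,\sS(w)}N,\qquad f(w)=\av{\mathring AG}=\sum_i\frac{d_i}{x_i-w}.
\]
Subtract from \eqref{eq:ibp} the same identity at $w=iL$. By Lemma \ref{lem:local} and \eqref{eq:Xi}, the quantities $Q(iL)$, $\sS'(iL)$ and $\mathcal C(iL)$ are $O_\prec(1/L)$. It therefore suffices to show that $\E|f(w)-f(iL)|\lesssim1/L$, where
\[
f(w)-f(iL)=\sum_i\frac{d_i\,(w-iL)}{(x_i-w)(x_i-iL)} .
\]

When $\|W\|\le3$ we have $|d_i|\le5+|x_i|/N$. Let $K=N^{3/100}$. As $\sum_{|x_i|>K}x_i^{-2}\le2\Im\sS(iK)/K$, the terms with $|x_i|>K$ contribute $O_\prec(L/K)$. For the other terms we use Cauchy--Schwarz with
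\[
\sum_i|x_i-w|^{-2}\prec1,\qquad\sum_i|x_i-iL|^{-2}\prec1/L,\qquad |w-iL|\le2L\le2|x_i-iL|.
\]
Their sum is always $O_\prec(\sqrt L)$, and on the event of Lemma \ref{lem:eth} it is $O_\prec(N^{-1/200})$. The expectation is thus at most $N^\eps(L/K+\sqrt L\,N^{-1/200})\le1/L$.
\end{proof}

We now remove the factor $N^\eps$ from the local law. The moment argument is that of Bourgade, Mody and Pain \cite{BMP}.

\begin{lem}\label{lem:mom}
For each fixed integer $q\ge1$, uniformly for $w\in\mathbb D$ with $\Im w>0$,
\begin{equation}\label{eq:mom}
\E|\sS_r(w)-m_r|^{2q}\lesssim(\Im w)^{-2q}+N^{-1/600}.
\end{equation}
Moreover, \eqref{eq:lambda} holds with $\lambda=O(1)$.
\end{lem}

\begin{proof}
Let $Q=Q_r(w)$ and $y=\Im w$, and take $F=Q^{q-1}\bar Q^q$ in Lemma \ref{lem:loop}. By \eqref{eq:Xi} and $|\sS_r(w)|\lesssim1+|Q|^{1/2}$,
\[
\E|Q|^{2q}\lesssim\E\big[y^{-1}(1+|Q|^{1/2})|Q|^{2q-1}+y^{-2}(1+|Q|)|Q|^{2q-2}\big]+N^{-1/600}.
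\]
Young's inequality gives $\E|Q|^{2q}\lesssim y^{-2q}+N^{-1/600}$. Since $\Im\sS_r(w)>0$, we have $|Q|\ge\kappa|\sS_r(w)-m_r|$, and \eqref{eq:mom} follows.

If $N\eta\ge N^{1/1200}$, Lemma \ref{lem:local} already gives \eqref{eq:lambda} with $\lambda=O(1)$. Otherwise $\sigma=1-O(\eta)$ is close to $1$, and we write
\[
H_r^\sigma-z_r=\sqrt\sigma\,\big(A'+W_r-i\eta_r/\sqrt\sigma\big),\qquad A'=(A_r-\Re z_r)/\sqrt\sigma .
\]
Here $\|(A'-A_r)M_r\|\lesssim\eta$. By Lemma \ref{lem:stab}, $A'$ is $\kappa/2$-regular with $m'=m_r+O(\eta)$. Applying \eqref{eq:mom} to $A'+W_r$ gives
\[
\E|s_r-m_r|\lesssim(N\eta)^{-1}+N^{-1/1200}+\eta\lesssim(N\eta)^{-1}.\qedhere
\]
\end{proof}

\subsection{The criterion for independence}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:mom} and Montel's theorem, every subsequence has a further subsequence along which the $m_r$ converge and $(\sS_1,\dots,\sS_k)$ converges in law, locally uniformly and with all moments of its values. The limits are particle-generated, and the $\xi_r$ converge to their rescaled poles. We keep the same letters for the limits.

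Replacing $H_2$ by $-H_2$ affects none of (a), (b), (c), since $\Sine$ is reflection invariant. So in the proofs of (a)$\Rightarrow$(b) and (c)$\Rightarrow$(a) we may pass to a subsequence and assume $\varrho\ge0$.

Let $\mathbf u_i$ and $\mathbf v_j$ be orthonormal eigenvectors of $H_1$ and $H_2$, and put
\[
\Omega=\sum_{i,j}\frac{(\mathbf u_i^\top\mathbf v_j)^2}{(1+x_{1,i}^2)(1+x_{2,j}^2)}\ \le\ \Im\sS_1(i).
\]
All moments of $\Omega$ are bounded. For $t\ge1$,
\[
(1+t^2)^{-2}\Tr\Pi_1(t)\Pi_2(t)\le\Omega\le\Tr\Pi_1(t)\Pi_2(t)+\frac2t\big(\Im\sS_1(it)+\Im\sS_2(it)\big).
\]
Thus (b) is equivalent to $\E\Omega\to0$.

\smallskip
\emph{(a) implies (b).} Fix $\theta\le1/2$ and apply Proposition \ref{prop:cons} with $h=g$ and $K=\theta\sqrt g$. Here $\lambda=O(1)$ and $\vartheta=O_\theta(g^{-1/5})\to0$. Since $K\ge1$ for large $N$, with probability tending to one
\[
\Omega\le K^2\Tr\big(\Im\mathsf G_1(iK)\Im\mathsf G_2(iK)\big)\le CK^2/g=C\theta^2 .
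\]
As $C$ does not depend on $\theta$, it follows that $\E\Omega\to0$.

\smallskip
\emph{(b) implies (c), and the statement for $k$ matrices.} Assume (b) for every pair, and pass to a convergent subsequence. Let $F_0\ge0$ be a smooth, compactly supported function of finitely many values of $\sS_2,\dots,\sS_k$, with positive expectation in the limit. Apply Lemma \ref{lem:loop} with $r=1$, taking for $F$ the product of $F_0$ and a polynomial in values of $\sS_1$.

For fixed $w$ and $w'$, Cauchy--Schwarz gives
\[
|\Xi_{12}(w,w')|\lesssim\Omega^{1/2}(\Im\sS_2(i))^{1/2},
\]
and likewise for the other pairs. So the terms of $\mathcal C(w)$ in which $F_0$ is differentiated tend to zero in $L^1$. By \eqref{eq:Xi}, the remaining terms say that the limiting function
\[
w\longmapsto\frac{\sS_1(w/\Im m_1)-\Re m_1}{\Im m_1}
\]
satisfies the hypotheses of Theorem \ref{thm:BH} under the probability measure $F_0\,d\mathbb P/\E F_0$. Hence the limit of $\xi_1$ has law $\Sine$ under each of these measures. It is therefore a $\Sine$ process independent of $(\sS_2,\dots,\sS_k)$. The same argument applies to every index, which gives mutual independence.

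\smallskip
\emph{(c) implies (a).} Suppose that (c) holds and that $g\le h$ along a subsequence, for a constant $h\ge1$. Then $\varrho\to1$ by \eqref{eq:re1}. Pass to a convergent subsequence.

In the limit, \eqref{eq:mom} gives $\sS_r(2^ni)\to m_r$ almost surely as $n\to\infty$. So in \eqref{eq:nev} we have $c_1=0$, and $c_0$ is determined by the poles. By (c), the limiting functions $\sS_1$ and $\sS_2$ are therefore independent. Lemma \ref{lem:loop} with $r=1$, used first with $F=1$ and then with $F=\sS_2(w')$, now shows that $\E\,\Xi_{12}(w,w')\to0$ for all nonreal $w,w'$.

Fix $K\ge h$ and put $T(w')=\Tr\mathsf G_1(iK)\mathsf G_2(w')$, whose derivative is $\Xi_{12}(iK,w')$. By bounded convergence, $\E T(-iK)-\E T(-iK')\to0$ for each fixed $K'>K$. By Cauchy--Schwarz and \eqref{eq:mom}, $\E|T(-iK')|\lesssim(KK')^{-1/2}$. Letting $K'\to\infty$ we get $\E T(-iK)\to0$. Hence the variable
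\[
Z=K\Tr|\mathsf G_1(iK)-\mathsf G_2(iK)|^2=\Im\sS_1(iK)+\Im\sS_2(iK)-2K\Re T(-iK)
\]
satisfies $\liminf\E Z\ge2\kappa-C/K$.

On the other hand, Proposition \ref{prop:cons} gives $Z\le Ch/K$ outside an event of probability $CK^{-2/5}+o(1)$. Also $Z\le2\Im\sS_1(iK)+2\Im\sS_2(iK)$, which is bounded in $L^2$ uniformly in $K$. So $\limsup\E Z\le C(h/K+K^{-1/5})$. This is a contradiction for large $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bdd}]
Let $P_0=\av{M_1M_2^*}$. By \eqref{eq:re1} and the triangle inequality, $g/N\asymp(1-\varrho)+|1-P_0|$.

By \eqref{eq:id2} and \eqref{eq:re2}, $|m_1-m_2|\lesssim\|D\|_2$. Also $|m_1-m_2|\le\|M_1-M_2\|_2$. Since $M_1-M_2=M_1(D+m_1-m_2)M_2$ and the matrices $M_r^{\pm1}$ are bounded, we get $\|M_1-M_2\|_2\asymp\|D\|_2$. Thus $\Re(1-P_0)\asymp\av{D^2}$. Finally \eqref{eq:id1} gives
\[
(m_1-\bar m_2)(1-P_0)=\av{DM_1M_1^*}+O(\av{D^2}).
\]
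So $|1-P_0|\asymp\av{D^2}+|\av{DM_1M_1^*}|$.
\end{proof}

\subsection{Spacings of \texorpdfstring{$\D_d$}{Dd}}\label{sec:disco}

\begin{proof}[Proof of Theorem \ref{thm:disco}]
By passing to subsequences and conditioning on $A$, we may assume that $C=A/\sqrt N$ is deterministic and that its spectral measure tends to $\nu$. With $W=B/\sqrt N$, the $\lambda_i$ are the eigenvalues of $C+W$ together with those of $C-W$.

By \cite{Bi}, the Stieltjes transform $\mathsf m$ of $\rho$ extends continuously to $\mathbb R$, with $\Im\mathsf m=\pi\rho$. If $\rho(E)>0$, then
\[
\mathsf m(E)=\int f_E\,d\nu,\qquad f_E(x)=\frac1{x-E-\mathsf m(E)} .
\]
By Hurwitz's theorem, the equation $u=\av{(C-E-u)^{-1}}$ has a solution tending to $\mathsf m(E)$. So $C-E$ is $\kappa$-regular for some $\kappa>0$ and all large $N$.

Let $\rho(E),\rho(E')>0$, and consider the matrices $C-E\pm W$ and $C-E'\pm W$. For equal signs and $E\ne E'$, \eqref{eq:re1} gives
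\[
\liminf g/N\ge\tfrac12\int|f_E-f_{E'}|^2\,d\nu .
\]
If the integral vanished, we would have both $E+\mathsf m(E)=E'+\mathsf m(E')$ and $\mathsf m(E)=\mathsf m(E')$, which is impossible. For opposite signs, with $E=E'$ allowed, we have $\varrho=-1$ and
\[
\liminf g/N\ge\tfrac12\int|f_E+\overline{f_{E'}}|^2\,d\nu .
\]
If this integral vanishes, then $\mathsf m(E)+\overline{\mathsf m(E')}=0$, and hence $2x=E+E'$ for $\nu$-almost every $x$.

Taking $E=E'$ in Theorem \ref{thm:main} proves (i). We also obtain, for every $\nu$ and for $\rho\otimes\rho$-almost every $(E,E')$, that the four local spectra converge to independent $\Sine$ processes.

For (ii), put $y_i=2N\mathcal F(\lambda_i)$, $y_0=0$ and $y_{2N+1}=2N$. Fix $t>0$. Let $J(E)$ be the indicator that no $y_i$ lies in the interval $(2N\mathcal F(E),\,2N\mathcal F(E)+t)$. Then
\[
I_N(t):=\frac1{2N}\sum_{i=0}^{2N}(y_{i+1}-y_i-t)_+=\int J(E)\rho(E)\,dE+O(t/N).
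\]
When $\rho(E)>0$, continuity of $\rho$ shows that $J(E)=1$ exactly when neither local spectrum at $E$ has a point in an interval $(0,t/2+o(1))$. As $\Sine$ has no fixed atoms,
\[
\E J(E)\to E_1(t/2)^2,\qquad \E J(E)J(E')\to E_1(t/2)^4
\]
almost everywhere. By bounded convergence, $I_N(t)\to E_1(t/2)^2$ in $L^2$. The functions $I_N$ are convex and the limit is differentiable, so the right derivatives also converge in probability:
\[
\frac1{2N}\#\{i:y_{i+1}-y_i>t\}\longrightarrow-\frac d{dt}E_1(t/2)^2 .
\]
The two boundary gaps do not affect this limit, and (ii) follows.

Finally, $\D_d=\D_1(\D_{d-1},B_d)$ with $B_d$ independent of $\D_{d-1}$. The spectral measure of $\D_{d-1}/\sqrt{2^{d-1}N}$ converges in probability to a law of variance one, which is identified in \cite{B+}. For $d=1$ this is the Gaussian limit for PST matrices \cite{MMS,B+}, and for larger $d$ it follows by induction from Pastur's theorem \cite{P}. So (i) and (ii) apply, with $2^{d-1}N$ in place of $N$.
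\end{proof}

\section{Future Work}

Theorem \ref{thm:main} concerns real symmetric matrices at energies where the density is bounded below. We have not treated spectral edges or the far tails of the disco. When $g$ stays bounded we prove that the two local spectra remain dependent, but we do not describe their joint law.

The disco is invariant under a group of order two. For a non-abelian symmetry group, the sectors are matrices with dependent blocks and may be of real, complex or quaternionic type. Similar superpositions are expected for composite polynomials in Wigner matrices \cite{GHW}. The conditioning argument of \S\ref{sec:main} uses only joint loop equations and the vanishing of their cross terms, so we expect it to apply in both settings. A sharp criterion there would need a matrix-valued version of the ratio $P$.

\appendix

\section{Proof of the Local Law}\label{app:local}

We prove Lemma \ref{lem:local}. Fix $\eps\in(0,1/6)$, and suppose first that $\Im z\ge N^{-1+2\eps}$ and $|z-(1-\sigma)m|\le2N^{-1/3}$. Lemma \ref{lem:stab} with $J=(1-\sigma)m-z$ gives $\hat m=m+O(|J|)$ such that $\hat m=\av{(A-z-\sigma\hat m)^{-1}}$. For $0\le t\le\sigma$ put
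\[
z_t=z+(\sigma-t)\hat m,\qquad\eta=\Im z_t,\qquad G=(A+\sqrt tW-z_t)^{-1},\qquad e=\av G-\hat m .
\]
Consider the $n=N^2+1$ variables
\[
u_0=N^{1-\eps}\eta e,\qquad u_{xy}=(G-\hat M)_{xy},
\]
all of which vanish at $t=0$. Fix an integer $q\ge2/\eps$ and let $Z=\sum_\iota|u_\iota|^{2q}$. Let $F=\varphi(Z)$, where $\varphi$ is smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. We apply \eqref{eq:interp} in the variable $t$, with $l=2q$.

On $\{Z\le2\}$ the entries of $G$ and $\eta G^2$ are bounded, and $|e|\le2N^{-\eps}$. We have $\cL G=eG^2+N^{-1}G^3$, and so
\[
\cL u_0=u_0\big(\av{G^2}-\Im\hat m/\eta\big)+N^{-\eps}\eta\av{G^3}.
\]
The Ward identity gives $|\av{G^2}|\le(\Im\hat m+|e|)/\eta$. It follows that, for every index $\iota$,
\[
\Re(\bar u_\iota\cL u_\iota)\le C|u_\iota|N^{-\eps}/\eta,\qquad\Gamma(u_\iota)\lesssim N^{-2\eps}/\eta .
\]

Next consider a product of $j$ derivatives, of positive orders $k_i$ with sum $k\ge3$. We claim that
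\begin{equation}\label{eq:prod}
N^{-k/2}\sum_{a\le b}\prod_{i=1}^j|\partial_{ab}^{k_i}u_{\iota_i}|\lesssim N^{-j\eps}/\eta .
\end{equation}
Each derivative of $u_0$ is $O(N^{-\eps})$. Each derivative of $u_{xy}$ is at most $C(|G_{xa}|+|G_{xb}|)(|G_{ya}|+|G_{yb}|)$, which is bounded and sums over $a,b$ to $O(N/\eta)$. If some $u_{xy}$ occurs, the left side of \eqref{eq:prod} is therefore $O(N^{1-k/2}/\eta)$, and $1-k/2\le-k/6\le-j\eps$. If only $u_0$ occurs, the claim is immediate for $k\ge4$ and for $a=b$. For $k=3$ and $a<b$, each term contains an off-diagonal entry of $G$ or $\eta G^2$, whose average modulus is $O((N\eta)^{-1/2})$. This proves \eqref{eq:prod}. The same bound holds for $k=2$ when the sum is restricted to $a=b$.

By H\"older's inequality, for $1\le j\le2q$ the moduli of the $j$-th derivatives of $F$ in the variables $u_\iota,\bar u_\iota$ sum to at most $Cn^{j/2q}Z^{1-j/2q}\mathbf 1_{Z\le2}$. In particular (E2) is $O(N^{4-q})$. Put $\delta=N^{-\eps}n^{1/2q}\le2N^{-\eps/2}$. By Young's inequality,
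\[
\frac d{dt}\E F\le\frac C\eta\sum_{j=1}^{2q}\delta^j\,\E\big[Z^{1-j/2q}\mathbf 1_{Z\le2}\big]+CN^{4-q}\le\frac{C\sqrt\delta}\eta\,(\E F+\delta^q)+CN^{4-q}.
\]
As $\int_0^\sigma dt/\eta\lesssim\log N$, Gronwall's inequality gives $\mathbb P(Z\ge1)\le\E F\lesssim N^{-\eps q/2}+N^{4-q}$ at $t=\sigma$. Since $q$ is arbitrary, we have $\max|G_{xy}|\le C$ and $|e|\le N^\eps/(N\Im z)$ outside an event of probability smaller than any power of $N$.

For $c/N\le\Im z<N^{-1+2\eps}$, the Ward identity gives $|\partial_zG_{xy}|\le\max_a|G_{aa}|/\Im z$. Integrating down from the height $N^{-1+2\eps}$ yields $\max|G_{xy}|\lesssim N^{2\eps}$. Hence $|\av G-m|\lesssim N^{4\eps}/(N\Im z)$. As $\eps$ is arbitrary, the lemma follows. \qed

\section{Comparison with the GOE and Poisson Laws}\label{app:order}

\begin{prop}
Let $T_{\rm GOE}$, $T_\D$ and $T_{\rm Poi}$ have densities $E_1''(t)$, $p_\D(t)$ and $e^{-t}$ on $[0,\infty)$. For every convex function $f$ on $[0,\infty)$,
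\[
\E f(T_{\rm GOE})\le\E f(T_\D)\le\E f(T_{\rm Poi}).
\]
\end{prop}

\begin{proof}
All three variables have mean one, so it suffices to take $f(x)=(x-t)_+$. The claim is then
\begin{equation}\label{eq:order}
E_1(t)\le E_1(t/2)^2\le e^{-t}.
\end{equation}
Since $E_1(0)=1$ and $E_1'(0)=-1$, both inequalities follow if $E_1$ is log-concave.

The eigenangles of the circular orthogonal ensemble of order $n$, multiplied by $n/2\pi$, converge to $\Sine$ \cite{Me}. Measured from a uniformly chosen eigenvalue, the angles $0=\theta_1<\dots<\theta_n<2\pi$ have density proportional to $\prod_{j<k}\sin((\theta_k-\theta_j)/2)$, which is log-concave. By rotation invariance, the probability that a given arc of length $2\pi t/n$ is empty equals $\E(n\theta_2/2\pi-t)_+$. The integrand is jointly log-concave in the angles and $t$, so this probability is log-concave in $t$ by Pr\'ekopa's theorem \cite{Pr}. Its limit $E_1$ is therefore log-concave, and \eqref{eq:order} follows.
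\end{proof}

\end{document}
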